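# Staircase SLIDE: minimax rates for learning under fairness constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Ohn, Kim and Kim (2022) bounded the excess risk and the fairness violation of neural networks trained under the SLIDE constraint. For a ζ-smooth fair optimum on a $d$-dimensional domain, their rate is $n^{-\zeta/(2\zeta+d)}(\log n)^{3/2}$, and they conjectured that it is optimal. We show that for uniform individual fairness it can be improved by a power of $n$, for every ζ and $d$, even without their Lipschitz assumption. The minimax exponent over similarity metrics is $\min\{1/2,\ 2\zeta/((4-\kappa)\zeta+d),\ \zeta/d\}$. Here $\kappa=0$ requires no margin condition, and $\kappa=1$ follows from their assumption. For disparate impact, with the Lipschitz assumption imposed at the optimum, the minimax rate is exactly $n^{-\zeta/(2\zeta+d)}$.

## 1. Introduction

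Fairness constraints are usually written with indicator functions, which are replaced by surrogates during training. Kim et al. (2022) proposed a ramp-shaped surrogate called SLIDE. Their main result (Theorem 3) gives a common convergence rate for two constraints, disparate impact (DI) and uniform individual fairness (UIF). It assumes that the constraint is Lipschitz in the prediction model, and it contains a constant that depends on the trained network.

Other surrogates have been studied by Bendekgey and Sudderth (2021), Yao et al. (2023) and Khatti et al. (2025). Song et al. (2026) treat Fisher consistency. For group fairness under the 0-1 loss, minimax rates were obtained by Zeng et al. (2024) and Hou and Zhang (2024). Those rates require either access to the sensitive variable at prediction time or smoothness of its conditional distribution, and we assume neither. For individual fairness, Rothblum and Yona (2018) proved generalization bounds for a pairwise constraint by means of a ramp, at the price of relaxing the tolerance on score differences. We know of no earlier minimax rate for UIF.

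This paper makes three contributions.

- For UIF, we construct an estimator that is polynomially faster than the bound of Kim et al. under weaker assumptions. The main tool is a staircase of SLIDE functions, which creates no new violation and has only a second-order effect on the risk.
- We prove matching lower bounds for UIF. The only gap is a factor $\log n$ when $d=\kappa\zeta$.
- For DI, we remove the logarithm and the network-dependent constant, and prove that the resulting rate is optimal.

The table lists the exponents β in the rates $n^{-\beta}$.

| Result | Constraint | Additional condition | Exponent β |
|---|---|---|---|
| Kim et al. | DI, UIF | Lipschitz constraint, bounded $M_{\hat f_n}$ | $\zeta/(2\zeta+d)$ |
| Theorems 2, 4 | UIF | none | $\min\{2\zeta/(4\zeta+d),\ \zeta/d\}$ |
| Theorems 2, 4 | UIF | margin, implied by Lipschitz | $\min\{1/2,\ 2\zeta/(3\zeta+d),\ \zeta/d\}$ |
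| Theorems 3, 4 | DI | Lipschitz at the optimum | $\zeta/(2\zeta+d)$, without logarithm |

The staircase adapts two classical devices: dithered quantization (Schuchman, 1964) and rounding with a shared random threshold (Kleinberg and Tardos, 2002).

## 2. Learning under fairness constraints: Review

We observe $n$ independent copies of $(X,Y,Z)\sim P$, with $X\in\mathcal X=[0,1]^d$, $Y\in\{-1,1\}$ and $Z\in\{0,1\}$. The logistic risk is $L(f)=\mathbf E\log(1+e^{-Yf(X)})$. We write $L_n$ for the empirical risk, $P_n$ for the empirical measure and $|E|$ for the volume of a set $E$.

### 2.1 Two fairness constraints

**Disparate impact.** Here $\phi(f)=|P(f(X)>0\mid Z=0)-P(f(X)>0\mid Z=1)|$.

**Uniform individual fairness.** Fix $\gamma,\epsilon>0$ and a Borel measurable similarity metric ϱ on $\mathcal X$. Put
$$s_f(x)=\sup_{v:\,\varrho(x,v)\le\epsilon}|f(x)-f(v)|-\gamma,\qquad \mathrm{Bad}(f)=\{s_f>0\},$$
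and $\phi(f)=P(X\in\mathrm{Bad}(f))$. Other distances between scores are discussed in Section 4.4.

### 2.2 The model and the known rate

Fix $\alpha\in(0,1)$, and let $f^\star$ minimize $L$ over all Borel functions with $\phi(f)\le\alpha$. The excess risk is $\mathcal E(f)=L(f)-L(f^\star)$. We always assume that:

- $f^\star$ lies in the Hölder ball $\mathcal H$ of smoothness ζ and radius $R$;
- $X$ has a density with values in $[1/A,A]$;
- $P(Z=z)\ge1/A$ for $z=0,1$.

These are the standing assumptions of Kim et al.; the density bounds appear in their Appendix B.

The SLIDE function is $\nu_\tau(z)=\min\{1,z_+/\tau\}$. Substituting it for the indicator in the empirical constraint gives $\phi^{\rm slide}_{n,\tau}$. Kim et al. minimize $L_n$ over ReLU networks subject to $\phi^{\rm slide}_{n,\tau_n}\le\alpha+\delta_n$. If φ is Lipschitz in the supremum norm and $\delta_n/b_n\to\infty$, their Theorem 3 states that, with probability at least $1-1/n$,
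$$\mathcal E(\hat f_n)\lesssim b_n+M_{\hat f_n}\tau_n,\qquad \phi(\hat f_n)-\alpha\lesssim\delta_n+b_n+M_{\hat f_n}\tau_n .$$
Here $b_n=n^{-\zeta/(2\zeta+d)}(\log n)^{3/2}$, and $M_f\tau_n$ bounds the gap between $\phi(f)$ and its population surrogate.

Since DI is invariant under positive rescaling of $f$, it is Lipschitz on all continuous functions only if it vanishes on them. We therefore keep only the following local consequence of their assumption.

**(L)** $|\phi(f)-\phi(f^\star)|\le M\|f-f^\star\|_\infty$ for all continuous $f$.

For UIF we need still less. For $\kappa\in[0,1]$, consider the one-sided margin condition

**(M$_\kappa$)** $P(0<s_{f^\star}(X)\le t)\le Mt^\kappa$ for all $t>0$.

We take $M\ge1$, so (M$_0$) always holds. Proposition 2 shows that (L) implies (M$_1$).

## 3. Staircase SLIDE: A new constraint and model class

Define
$$\beta=\min\Big\{\frac12,\ \frac{2\zeta}{(4-\kappa)\zeta+d},\ \frac\zeta d\Big\},\qquad r_n=\begin{cases}n^{-\beta},&d\ne\kappa\zeta,\\ n^{-1/2}\log n,&d=\kappa\zeta.\end{cases}$$
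Let τ be the power of $1/2$ in $(\sqrt{r_n}/2,\sqrt{r_n}]$. Throughout, $n$ is sufficiently large.

### 3.1 The staircase map

Let $\theta=1/(8A^2)$, and choose $\Delta\in[80A^2\tau,160A^2\tau]$ such that $\gamma/\Delta$ is an integer. For $u\in[0,1]$, set
$$\Lambda(w)=\lfloor w\rfloor+\nu_\theta(w-\lfloor w\rfloor),\qquad \Psi_u(z)=\Delta\Big\{\Lambda\Big(\frac z\Delta+u\Big)-u-\frac{1-\theta}2\Big\}.$$

**Proposition 1 (Properties of the staircase).** *Let $f$ be bounded and Borel.*

1. *$\mathrm{Bad}(\Psi_u\circ f)\subset\mathrm{Bad}(f)$ for every $u$.*
2. *If $0<s_f(x)\le t$, then $|\{u:x\in\mathrm{Bad}(\Psi_u\circ f)\}|\le\theta+2t/\Delta$.*
3. *$\int_0^1L(\Psi_u\circ f)\,du\le L(f)+\Delta^2/32$.*

Shrinking $f$ would remove violations of size τ at a risk of order τ. The staircase removes most of them at a risk of order $\tau^2$.

### 3.2 The proposed estimator

For $t\in(0,1]$, fix a finite set $\mathcal G_t$ of ReLU networks bounded by $R+1$, with $\log\#\mathcal G_t\le Ct^{-d/\zeta}$. We require that each $g\in\mathcal H$ has an approximant $\pi_tg\in\mathcal G_t$ with $\|g-\pi_tg\|_\infty\le t$. Such sets exist by Lemma 1(a). Define
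$$q_{g,t}=\nu_t(s_{\pi_tg}-2t).$$
Since $|s_f-s_g|\le2\|f-g\|_\infty$,
$$\mathrm I(s_g>5t)\le q_{g,t}\le\mathrm I(s_g>0).\tag{1}$$
Let $\mathcal Q$ consist of the functions $q_{g,\tau}$ for which $g\in\mathcal H$ satisfies $|\{0<s_g\le t\}|\le AMt^\kappa$ for all $t>0$. This finite set does not depend on $P$. The new constraint function is
$$\Phi_n(f)=\min_{q\in\mathcal Q}\Big\{P_nq+A\int_{\mathrm{Bad}(f)}(1-q(x))\,dx\Big\}.$$
Its first term is an empirical SLIDE constraint for a coarse network. Its second term charges the remaining violations by volume, without using the data. This may overcharge by a factor $A^2$, and the staircase compensates for that factor.

Let $\mathcal K=\{\Psi_u\circ g:g\in\mathcal H,\ u\in[0,1]\}$. Take a finite $r_n$-cover of $\mathcal K$ by ReLU networks, each within $r_n$ of $\mathcal K$ in the supremum norm. Multiply these networks by $\gamma/(\gamma+2r_n)$, and call the result $\mathcal F_n$. The estimator is
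$$\hat f_n\in\arg\min\{L_n(f):f\in\mathcal F_n,\ \Phi_n(f)\le\alpha+\delta_n\},\tag{2}$$
with $\hat f_n=0$ if no network is feasible.

## 4. Theoretical analysis

Constants may depend on $d,\zeta,\kappa,\alpha,\gamma,A,R,M$. They do not depend on $n$, $P$ or ϱ. For $\xi\ge1$, put $\bar r_n=r_n+\sqrt{\xi/n}$.

### 4.1 Fairness convergence rate

**Theorem 1 (Fairness convergence rate for UIF).** *There is a constant $C_1$ such that, with probability at least $1-e^{-\xi}$,*
$$\max_{q\in\mathcal Q}|P_nq-Pq|\le C_1\bar r_n .$$
*On this event, $\phi(f)\le\Phi_n(f)+C_1\bar r_n$ for every Borel $f$.*

This theorem uses only the upper bound on the density.

### 4.2 Risk convergence rate

**Theorem 2 (Main theorem: rates for UIF).** *Assume (M$_\kappa$), and let $\delta_n\ge C_1\bar r_n$. With probability at least $1-2e^{-\xi}$, the estimator (2) satisfies*
$$\mathcal E(\hat f_n)\le C\bar r_n,\qquad \phi(\hat f_n)\le\alpha+2\delta_n .$$

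Taking $\xi=\log(2n)$ gives the confidence level of Kim et al. Each of the three terms in β exceeds $\zeta/(2\zeta+d)$, so the gain is always a power of $n$. For example, when $d=2\zeta$, their exponent $1/4$ becomes $2/5$ under their assumptions. It becomes $1/3$ without any Lipschitz or margin assumption.

**Theorem 3 (Rates for DI).** *Assume (L), and put $r=n^{-\zeta/(2\zeta+d)}$. Choose $\tau_n>0$ so small that $|\{0<f\le\tau_n\}|\le r$ for all $f$ in the finite set $\mathcal G_r$. Let $\hat f_n$ minimize $L_n$ over $\mathcal G_r$ subject to $\phi^{\rm slide}_{n,\tau_n}\le\alpha+C_2r$, where $C_2$ is a sufficiently large constant. With probability at least $1-1/n$,*
$$\mathcal E(\hat f_n)\le Cr,\qquad\phi(\hat f_n)\le\alpha+Cr .$$

Theorem 3 follows from a standard covering argument. Its purpose is to match the next result exactly.

### 4.3 Optimality of the rates

Write $\mathrm{Err}(f)=\max\{\mathcal E(f),\ \phi(f)-\alpha\}$.

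**Theorem 4 (Minimax lower bounds).** *Let $A,R,M$ be sufficiently large constants. There is $c>0$ such that the following hold for all large $n$. The estimators may be randomized and may output any Borel function.*

*(a) For DI and any estimator $\tilde f$, some $P$ satisfying (L) gives $\mathrm{Err}(\tilde f)\ge cn^{-\zeta/(2\zeta+d)}$ with probability at least $1/7$.*

*(b) For UIF there is a metric ϱ such that, for any estimator $\tilde f$, some $P$ satisfying (M$_\kappa$) gives $\mathrm{Err}(\tilde f)\ge cn^{-\beta}$ with probability at least $1/7$.*

UIF therefore has three regimes, with transitions at $d=\kappa\zeta$ and $d=(4-\kappa)\zeta$. The metric in (b) is known to the estimator and depends on $n$. Thus Theorem 2 is optimal among bounds that hold uniformly over metrics.

### 4.4 Remarks on the assumptions

**Proposition 2.** *For UIF, (L) implies (M$_1$) with constant $MR/\gamma$.*

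Kim et al. allow a general distance $D$ between scores. Theorem 2 also covers $D(z,z')=|\psi(z)-\psi(z')|$ for $\psi\in C^2$ with $\psi'>0$, which includes differences of predicted probabilities. One applies the construction to $\psi\circ\mathcal H$ and maps the output back by $\psi^{-1}$. The proof is unchanged, because the entropy has the same order and the transformed loss has two bounded derivatives on the relevant compact interval. For any other $D$, the proof of Theorem 3 applies to UIF under (L) and gives the rate $n^{-\zeta/(2\zeta+d)}$.

## 5. Conclusion and discussion

The optimality conjecture of Kim et al. has different answers for their two constraints. For DI under (L), their exponent is correct. For UIF it is never optimal.

The results are statistical. We do not claim that (2) can be solved efficiently, and its tuning uses the model parameters. The logarithm at $d=\kappa\zeta$ is unresolved. Still faster UIF rates may hold for a particular metric, such as the Euclidean one, or on the smaller model defined by (L).

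# Appendix

## A. Notations and definitions

Let $k=\lceil\zeta\rceil-1$. The ball $\mathcal H$ consists of the functions whose derivatives up to order $k$ are bounded by $R$ and whose derivatives of order $k$ are $(\zeta-k)$-Hölder with constant $R$. The sets $\mathrm{Bad}(f)$ are analytic, hence Lebesgue measurable. We write $\sigma(z)=1/(1+e^{-z})$ and $\eta(x)=P(Y=1\mid X=x)$. The norm $\|\cdot\|$ is that of $L_2(P)$.

Fix a smooth function $K:\mathbb R^d\to[0,1]$, supported in $(-1/2,1/2)^d$ and equal to 1 on $[-1/4,1/4]^d$. Given disjoint half-open cubes of side $h\le1$ with centers $v_j$, put
$$K_j(x)=K((x-v_j)/h),\qquad a=h^\zeta .$$
The *core* $E_j$ is the concentric cube of side $h/2$, on which $K_j=1$. By scaling and disjointness, the functions $a\sum_jt_jK_j$ with $|t_j|\le2$ have uniformly bounded Hölder norms.

Every symmetric Borel relation of "similarity" comes from a metric. Set $\varrho=\epsilon$ on similar pairs of distinct points and $\varrho=2\epsilon$ on all other pairs of distinct points.

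## B. Technical lemmas

**Lemma 1 (Standard bounds).**

*(a) (Kolmogorov and Tikhomirov, 1961.) The supremum-norm covering numbers satisfy $\log N(t,\mathcal H)\le Ct^{-d/\zeta}$ for $t\le1$. Since ReLU networks are dense in $C(\mathcal X)$, the centers may be taken to be networks.*

*(b) (van der Vaart, 1998, Lemma 19.33.) For $m$ functions with $|g_i|\le1$ and $Pg_i^2\le v$,*
$$\mathbf E\max_i|(P_n-P)g_i|\le C\big\{\sqrt{v\log(2m)/n}+\log(2m)/n\big\}.$$

*(c) (Dudley's and McDiarmid's inequalities.) Let $\mathcal G$ be a class bounded by $b$, and let $W=\sup_{\mathcal G}|(P_n-P)g|$. Then*
$$\mathbf EW\le C\inf_{0<t_0<b}\Big\{t_0+n^{-1/2}\int_{t_0}^b\sqrt{\log 2N(t,\mathcal G)}\,dt\Big\},$$
*and $W\le\mathbf EW+b\sqrt{2\xi/n}$ with probability at least $1-e^{-\xi}$.*

**Lemma 2 (Assouad's lemma).** *Let $P_\omega$, $\omega\in\{\pm1\}^N$, satisfy $n\,\mathrm{KL}(P_\omega\|P_{\omega'})\le1/2$ whenever the Hamming distance $d_H(\omega,\omega')$ is 1. For every estimator $\hat\omega$, there is ω under which $d_H(\hat\omega,\omega)\ge N/8$ with probability at least $1/7$.*

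*Proof.* By Pinsker's inequality, neighboring sample laws have total variation distance at most $1/2$. Under the uniform prior, each coordinate is therefore wrong with probability at least $1/4$. The claim follows from $\mathbf Ed_H\ge N/4$ and $d_H\le N$. ∎

**Lemma 3.** *Suppose $|g|\le B$ and $|\sigma^{-1}(\eta)|\le B$. Put $F=\sigma(g)-\eta$ and $c_0=\sigma'(B)/2$. For $|f|\le B$,*
$$L(f)-L(g)\ \ge\ c_0\|f-g\|^2+\int F(f-g)\,dP\ \ge\ \frac{c_0}2\|f-g\|^2-\frac{\|F\|^2}{2c_0}.$$
*Moreover, clipping any function to $[-B,B]$ increases neither $L$ nor φ.*

*Proof.* The conditional risk of the score $z$ is $\log(1+e^z)-\eta z$. It is convex, with derivative $\sigma(z)-\eta$, and its second derivative is at least $2c_0$ on $[-B,B]$. Taylor's theorem and Young's inequality give the display. The conditional minimizer lies in $[-B,B]$, so clipping does not increase the risk. Clipping also preserves signs and contracts differences. ∎

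## C. Proofs

### Proof of Proposition 1

The map $\Psi_u$ is nondecreasing, and $\Psi_u(z\pm\gamma)=\Psi_u(z)\pm\gamma$ because $\gamma/\Delta$ is an integer. Hence $|f(v)-f(x)|\le\gamma$ implies $|\Psi_u(f(v))-\Psi_u(f(x))|\le\gamma$. This proves part 1.

Suppose $s_f(x)\le t$ and $\Psi_u$ is constant on $[f(x)-t,f(x)+t]$. For $v$ similar to $x$,
$$\Psi_u(f(v))\le\Psi_u(f(x)+t+\gamma)=\Psi_u(f(x))+\gamma .$$
The lower bound is symmetric, so $x\notin\mathrm{Bad}(\Psi_u\circ f)$. The function Λ increases only on the intervals $[j,j+\theta]$, $j\in\mathbb Z$. Constancy therefore fails for a set of $u$ of measure at most $\theta+2t/\Delta$. This proves part 2.

The function $\Lambda(w)-w$ is 1-periodic, takes values in $[0,1-\theta]$ and has mean $(1-\theta)/2$. Thus $\Psi_u(z)-z$ has mean zero in $u$ and is bounded by $\Delta/2$. The logistic loss has second derivative at most $1/4$, so Taylor's theorem gives part 3. ∎

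### Proof of Proposition 2

For $f=\gamma f^\star/(\gamma+t)$ we have $\mathrm{Bad}(f)=\{s_{f^\star}>t\}$. Hence
$$P(0<s_{f^\star}\le t)=\phi(f^\star)-\phi(f)\le MRt/\gamma .\qquad∎$$

### Proof of Theorem 1

Write $t_k=2^{-k}$ and $\tau=t_{\bar k}$. For each $q\in\mathcal Q$, fix an admissible $g$ with $q=q_{g,\tau}$, and decompose
$$q=q_{g,1}+\sum_{k=1}^{\bar k}(q_{g,t_k}-q_{g,t_{k-1}}).$$
By (1), the $k$th increment is bounded by 1 and vanishes outside $\{0<s_g\le10t_k\}$. Its second moment is thus at most $A^2M(10t_k)^\kappa$. It ranges over at most $\exp(Ct_k^{-d/\zeta})$ functions. Lemma 1(b) yields
$$\mathbf E\max_{\mathcal Q}|P_nq-Pq|\le\frac C{\sqrt n}\sum_{k=0}^{\bar k}t_k^{(\kappa-d/\zeta)/2}+\frac{C\tau^{-d/\zeta}}n .$$
The definition of $r_n$ gives $n\tau^{4-\kappa+d/\zeta}\ge c$. The last term is therefore at most $C\tau^{4-\kappa}\le Cr_n$. The first term is at most:

- $Cn^{-1/2}$ if $d<\kappa\zeta$;
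- $Cn^{-1/2}\log n$ if $d=\kappa\zeta$;
- $C(\tau^{\kappa-d/\zeta}/n)^{1/2}\le C\tau^2$ if $d>\kappa\zeta$.

Each bound is at most $Cr_n$, and McDiarmid's inequality gives the first claim.

For the second claim, use $\mathrm I_{\mathrm{Bad}(f)}\le q+(1-q)\mathrm I_{\mathrm{Bad}(f)}$. It gives $\phi(f)\le Pq+A\int_{\mathrm{Bad}(f)}(1-q)\,dx$ for every $q\in\mathcal Q$. ∎

### Proof of Theorem 2

**Step 1: a good shift.** Let $q=q_{f^\star,\tau}$. It belongs to $\mathcal Q$ by (M$_\kappa$) and the lower density bound. Put
$$g_u=\Psi_u\circ f^\star,\qquad m=\int_{\mathrm{Bad}(f^\star)}(1-q)\,dx,\qquad m_u=\int_{\mathrm{Bad}(g_u)}(1-q)\,dx .$$
Since $q$ vanishes outside $\mathrm{Bad}(f^\star)$,
$$Pq+m/A\le\phi(f^\star)\le\alpha.\tag{3}$$
By (1) and Proposition 1(1), only points with $0<s_{f^\star}\le5\tau$ contribute to $m_u$. Proposition 1(2) and Fubini's theorem give
$$\int_0^1m_u\,du\le(\theta+10\tau/\Delta)\,m\le m/(4A^2).$$
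Hence $m_u\le m/A^2$ for a set of $u$ of measure at least $3/4$.

Every $g_u$ satisfies $\phi(g_u)\le\alpha$ by Proposition 1(1). Since $f^\star$ is optimal among all Borel functions, $\mathcal E(g_u)\ge0$. We may thus apply Markov's inequality to Proposition 1(3). It shows that $\mathcal E(g_u)\le\Delta^2/8$ on a set of measure at least $3/4$. Fix $u$ in both sets.

**Step 2: a feasible network.** Take $f$ in the cover with $\|f-g_u\|_\infty\le r_n$, and let $f^\circ=\gamma f/(\gamma+2r_n)\in\mathcal F_n$. If $|g_u(x)-g_u(v)|\le\gamma$, then $|f^\circ(x)-f^\circ(v)|\le\gamma$. Thus $\mathrm{Bad}(f^\circ)\subset\mathrm{Bad}(g_u)$. On the event of Theorem 1, (3) gives
$$\Phi_n(f^\circ)\le P_nq+Am_u\le Pq+m/A+C_1\bar r_n\le\alpha+\delta_n .$$
Also $\|f^\circ-g_u\|_\infty\le Cr_n$, and the loss is 1-Lipschitz. Hence $\mathcal E(f^\circ)\le\Delta^2/8+Cr_n\le Cr_n$.

**Step 3: the empirical risk.** Both $\Lambda(w)$ and $\Lambda(w)-w$ are $1/\theta$-Lipschitz, so
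$$\|\Psi_u\circ g-\Psi_{u'}\circ g'\|_\infty\le\theta^{-1}(\|g-g'\|_\infty+\Delta|u-u'|).$$
Since θ is a constant, $\log N(t,\mathcal K)\le Ct^{-d/\zeta}$ uniformly in $n$. By Lemma 1(c), $\mathbf E\sup_{\mathcal K}|L_n-L|$ is at most a constant times $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{-\zeta/d}$, according as $d<2\zeta$, $d=2\zeta$ or $d>2\zeta$. Each is $O(r_n)$; in the middle case this holds because $\beta\le2/5$.

Every member of $\mathcal F_n$ is within $Cr_n$ of $\mathcal K$. Therefore $\sup_{\mathcal F_n}|L_n-L|\le C\bar r_n$ with probability at least $1-e^{-\xi}$.

On the intersection of the two events, $L_n(\hat f_n)\le L_n(f^\circ)$, so $\mathcal E(\hat f_n)\le C\bar r_n$. Theorem 1 gives $\phi(\hat f_n)\le\alpha+2\delta_n$. ∎

### Proof of Theorem 3

The conditional densities of $X$ given $Z$ are at most $A^2$. On $\mathcal G_r$, the population surrogate therefore differs from φ by at most $2A^2r$.

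Both groups contain at least $n/(2A)$ observations, except with probability at most $2e^{-n/(8A)}$. Apply Hoeffding's inequality to the loss and, conditionally on the $Z_i$, to the two group averages. By a union bound, with probability at least $1-1/n$, all $f\in\mathcal G_r$ satisfy
$$|L_n(f)-L(f)|+|\phi^{\rm slide}_{n,\tau_n}(f)-\phi(f)|\le C\sqrt{(r^{-d/\zeta}+\log n)/n}+2A^2r\le C'r .$$
By (L), $\phi(\pi_rf^\star)\le\alpha+Mr$. Thus $\pi_rf^\star$ is feasible if $C_2\ge M+C'$. Its excess risk is at most $r$, and both claims follow. ∎

### Proof of Theorem 4

In each construction, $h$ is small and $a=h^\zeta$. The candidate optima $f_\omega$ lie in $\mathcal H$ when $R$ is large. Both $f_\omega$ and $\sigma^{-1}(\eta)$ are bounded by a constant $B$ that does not depend on the small parameters. By Lemma 3, it suffices to consider functions with $|f|\le B$.

#### Case 1: DI

Let $b=(1+\alpha)/4$, $I_-=\{x_1\le b\}$ and $I_+=\{x_1\ge1-b\}$. Take a smooth $g_0$ that equals $\pm1$ on $I_\pm$ and vanishes on a fixed slab between them. Place $2N$ disjoint cubes of side $h$ in that slab, with $N\asymp h^{-d}$. Let $\mu=(h/2)^d$.

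Extend $\omega\in\{\pm1\}^N$ by $\omega_{N+j}=-\omega_j$, and define
$$f_\omega=g_0+a\sum_j\omega_jK_j,\qquad w_\omega=\frac{\alpha+2aN\mu}{2b}(\mathrm I_{I_+}-\mathrm I_{I_-})-a\sum_j\omega_j\mathrm I_{E_j}.$$
For small $h$ we have $|w_\omega|\le\min\{1,|f_\omega|\}$. Also $\int w_\omega=0$.

Let $X$ be uniform. Given $X$, let $Y$ and $Z$ be independent, with $\eta=\sigma(f_\omega)$ and $P(Z=0\mid X)=(1+w_\omega)/2$. Then
$$\phi(f)=\Big|2\int w_\omega\mathrm I(f>0)\Big|,\qquad 2\int w_\omega\mathrm I(f_\omega>0)=\alpha .$$
The unconstrained minimizer $f_\omega$ is thus feasible, so $f^\star=f_\omega$.

Let $\mathcal W$ be the set where $\mathrm I(f>0)\ne\mathrm I(f_\omega>0)$. On it, $|w_\omega|\le|f_\omega|\le\|f-f_\omega\|_\infty$. Hence (L) holds with $M=2$.

For $j\le N$, put $\hat\omega_j=1$ if $f>0$ on at least half of $E_j$, and $\hat\omega_j=-1$ otherwise. Lemma 3 gives $|\mathcal W\cap(I_+\cup I_-)|\le\mathcal E(f)/c_0$. On the cores, $w_\omega$ and $f_\omega$ have opposite signs. Therefore
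$$\phi(f)-\alpha\ge2a\sum_j|\mathcal W\cap E_j|-\frac{2\mathcal E(f)}{c_0}\ge a\mu\,d_H(\hat\omega,\omega)-\frac{2\mathcal E(f)}{c_0}.$$

Neighboring laws differ only on two cubes, where all conditional probabilities are $1/2+O(a)$. Their divergence is at most $Ca^2h^d$. Take $h=c\,n^{-1/(2\zeta+d)}$ with $c$ small. By Lemma 2, for some ω we have $\mathrm{Err}(\tilde f)\gtrsim a\mu N\asymp a$ with probability at least $1/7$. This proves (a).

#### Case 2: UIF, the exponents $2\zeta/((4-\kappa)\zeta+d)$ and $1/2$

In Cases 2 and 3, $Z$ is an independent fair coin. Put $\ell=\min\{\alpha,1-\alpha,\gamma\}/10$. We use the five separated slabs $[2i\ell,(2i+1)\ell]\times[0,1]^{d-1}$, $0\le i\le4$.

The idea of this case is that an accurate model must be unfair on one set in each of many pairs, and the sample does not reveal which set is lighter.

**Construction.** Name the slabs $U,W,V,T^-,T^+$. Let $g_0$ be smooth and equal on them to $-\gamma,\ 3\gamma+a,\ \gamma,\ 0,\ 2\gamma+a$, respectively. Put
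$$c_1=\ell\min\{c_0^2/8,\ 2^{-d-1}\},\quad N=\lfloor c_1h^{-d}\rfloor,\quad\mu=\frac{\ell a^\kappa}{2N},\quad\lambda=(64n\mu)^{-1/2}.$$
Our choices of $h$ will give $\lambda\le1/2$. Choose:

- disjoint cubes $V_1,\dots,V_{2N}\subset V$ of side $h$, with centers $v_j$;
- disjoint sets $T_j^\pm\subset T^\pm$, $j\le2N$, each of volume μ;
- a set $S\supset U\cup V\cup W$, disjoint from $T^\pm$, of volume $\alpha-2N\mu(1-\lambda)$.

Declare all points of $S$ mutually similar. Declare each point of $T_j^-$ similar to all of $U\cup V_j$, and each point of $T_j^+$ similar to all of $W\cup\{v_j\}$.

Extend ω by $\omega_{N+j}=-\omega_j$. Under $P_\omega$, the density is $1+\lambda$ on $T_j^{\omega_j}$, $1-\lambda$ on $T_j^{-\omega_j}$, and 1 elsewhere. The regression function does not depend on ω:
$$\eta=\sigma\Big(g_0+a\sum_jK_j\Big)-b\,\mathrm I_U,\qquad b\ell=N\int\{\sigma(\gamma+aK_1)-\sigma(\gamma)\}\,dx\le c_1a/4 .$$

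Let $f_\omega=g_0+a\sum_{j:\omega_j=1}K_j$. Direct evaluation gives $s_{f_\omega}=0$ on $T_j^{\omega_j}$ and $s_{f_\omega}=a$ on $T_j^{-\omega_j}$. Also $s_{f_\omega}\ge\gamma$ on $S$, and $s_{f_\omega}=-\gamma$ elsewhere. Thus $\phi(f_\omega)=\alpha$, and
$$P_\omega(0<s_{f_\omega}\le t)\le\ell a^\kappa\mathrm I(t\ge a)+\mathrm I(t\ge\gamma)\le(1+\gamma^{-\kappa})t^\kappa .$$

The function $F=\sigma(f_\omega)-\eta$ equals $b$ on $U$. It is nonpositive on the $N$ cubes with $\omega_j=-1$, and zero elsewhere. By the choice of $b$, $\int F\,dP=0$ and $\|F\|^2\le c_1a^2$.

**A dichotomy.** Suppose first that $\sup_Wf-\inf_Uf\le4\gamma$. Then $|f-f_\omega|\ge a/2$ throughout $U$ or throughout $W$. Lemma 3 gives
$$L(f)-L(f_\omega)\ge\frac{c_0\ell a^2}8-\frac{c_1a^2}{2c_0}\ge\frac{c_0\ell a^2}{16}.\tag{4}$$

Suppose instead that $\sup_Wf-\inf_Uf>4\gamma$. Then $S\subset\mathrm{Bad}(f)$. Moreover, for each $j$, at least one of $T_j^\pm$ lies entirely in $\mathrm{Bad}(f)$. Otherwise, points $x^\pm\in T_j^\pm\setminus\mathrm{Bad}(f)$ would give
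$$\sup_Wf\le f(x^+)+\gamma\le f(v_j)+2\gamma\le f(x^-)+3\gamma\le\inf_Uf+4\gamma .$$
Choose $\hat\omega_j$, $j\le N$, such that $T_j^{-\hat\omega_j}\subset\mathrm{Bad}(f)$ up to a null set. Then
$$\phi(f)-\alpha\ge2\lambda\mu\,\#\{j\le2N:|T_j^{\omega_j}\setminus\mathrm{Bad}(f)|=0\}\ge2\lambda\mu\,d_H(\hat\omega,\omega).\tag{5}$$

**Optimality of $f_\omega$.** Let $\phi(f)\le\alpha$. In the first alternative, (4) applies. In the second, (5) shows that each $T_j^-$ with $\omega_j=-1$ has a point outside $\mathrm{Bad}(f)$. For these $j$, $\sup_{V_j}f\le\inf_Uf+2\gamma$. Equivalently, $f-f_\omega\le e:=\inf_U(f-f_\omega)$ on $V_j$. Hence
$$\int F(f-f_\omega)\,dP=\int F(f-f_\omega-e)\,dP\ge0 .$$
By Lemma 3, $f^\star=f_\omega$.

**Conclusion.** Neighboring laws differ on four sets of volume μ. Their χ² divergence, and hence their KL divergence, is at most $32\lambda^2\mu=1/(2n)$. Define $\hat\omega$ arbitrarily in the first alternative. By Lemma 2, (4) and (5), for some ω,
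$$\mathrm{Err}(\tilde f)\gtrsim\min\{a^2,\ \lambda\mu N\}\asymp\min\big\{h^{2\zeta},\ (h^{\kappa\zeta-d}/n)^{1/2}\big\}$$
with probability at least $1/7$.

The choice $h=n^{-1/((4-\kappa)\zeta+d)}$ gives the rate $n^{-2\zeta/((4-\kappa)\zeta+d)}$. A small fixed $h$ gives $n^{-1/2}$. In both cases $n\mu\to\infty$, so $\lambda\le1/2$ for large $n$.

#### Case 3: UIF, the exponent $\zeta/d$

This case is needed only when $d>2\zeta$. The constraint will confine many scores to short intervals, and the sample does not reveal which endpoint is best. Put $h=(36n)^{-1/d}$.

**Construction.** Name the slabs $U,W,T,V^0,V^1$. The *height* $z\in[0,\ell]$ of a point is its first coordinate, measured from the left face of its slab. Let $g_0$ be smooth and equal to $z-\gamma$ on $U$, to $z+\gamma$ on $W$, and to $z$ on the other three slabs.

Choose $S\supset U\cup W$ of volume α, disjoint from the other slabs. Declare the following pairs similar:

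- any two points of $S$;
- a point of $T$ at height $z$, and any point of $U$ at height $\ge z$ or of $W$ at height $\le z$;
- a point of $V^0\cup V^1$ at height $z$, and any point of $U$ at height $\ge z+2a$ or of $W$ at height $\le z-2a$.

In $[0,1]^{d-1}$, take $\lfloor1/h\rfloor^{d-1}$ disjoint cubes of side $h$. Their cores have total volume $\chi\ge4^{-d}$, with $\chi=1$ if $d=1$. Form the product of each such core with each height interval
$$[\ell/4+ih/2,\ \ell/4+(i+1)h/2),\qquad0\le i<\lceil\ell/h\rceil .$$
Place the product in $V^0$ for even $i$ and in $V^1$ for odd $i$. The resulting sets $E_1,\dots,E_N$ are the cores of disjoint cubes of side $h$.

For a core point $v$ at height $z$, let $u(v)\in U$ and $w(v)\in W$ be the points at heights $z+2a$ and $z-2a$ with the same remaining coordinates. Both maps are injective and preserve volume.

Let $X$ be uniform, and set
$$f_\omega=g_0+2a\sum_j\omega_jK_j,\qquad\eta=\sigma(f_\omega)-F,$$
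$$F=\lambda\sum_{j:\omega_j=1}(\mathrm I_{u(E_j)}-\mathrm I_{E_j})+\lambda\sum_{j:\omega_j=-1}(\mathrm I_{E_j}-\mathrm I_{w(E_j)}).$$
Here $\lambda>0$ is a constant, small enough to keep η away from 0 and 1. We also require $\lambda^2\le c_0^2c_2/2$, where $c_2=(\ell/32)^3$.

Outside $S$ we have $s_{f_\omega}\le0$. On $S$ we have $s_{f_\omega}\ge\ell/2$, because $f_\omega$ oscillates by $2\gamma+\ell$ on $U\cup W$. Thus $\phi(f_\omega)=\alpha$, and the margin bound holds with $M=2/\ell$.

For core points, define
$$e_+(v)=\gamma+f(u(v))-f(v),\qquad e_-(v)=\gamma+f(v)-f(w(v)).$$
Both are at least $-2B$, and both are nonnegative outside $\mathrm{Bad}(f)$. Since $e_{\omega_j}=0$ on $E_j$ when $f=f_\omega$, Lemma 3 gives
$$L(f)-L(f_\omega)\ge\lambda\sum_j\int_{E_j}e_{\omega_j}.\tag{6}$$

**Optimality of $f_\omega$.** Call $f$ *far* if $\int_{U\cup W}(f-g_0)^2\ge c_2$. In that case Lemma 3 and $\|F\|\le\lambda$ give $L(f)-L(f_\omega)\ge c_0c_2/4$.

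Suppose $f$ is not far. Let $G(z)$ be the infimum of $f$ over the points of $U$ at height $\ge z$. Let $H(z)$ be its supremum over the points of $W$ at height $\le z$. Both functions are nondecreasing. Each layer of $U$ or $W$ of thickness $\ell/32$ contains a point where $|f-g_0|\le\ell/32$. Hence
$$G(z)\le z-\gamma+\frac\ell{16}\quad\Big(z\le\frac{31\ell}{32}\Big),\qquad H(z)\ge z+\gamma-\frac\ell{16}\quad\Big(z\ge\frac\ell{32}\Big).\tag{7}$$
In particular $H(\ell)-G(0)>2\gamma$, so $S\subset\mathrm{Bad}(f)$. If also $\phi(f)\le\alpha$, then $\mathrm{Bad}(f)\setminus S$ is null, and the right side of (6) is nonnegative. Thus $f^\star=f_\omega$.

**The total width cannot vanish.** Let $c_3=4^{-d}\ell/(64B)$, where we take $B\ge1$. If $f$ is far or $\phi(f)>\alpha+c_3a$, then $\mathrm{Err}(f)\gtrsim a$ for every ω.

Otherwise $|\mathrm{Bad}(f)\setminus S|\le c_3a<a$. Every layer of $T$ of thickness $a$ then contains a point outside $\mathrm{Bad}(f)$. By monotonicity of $G$ and $H$,
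$$H(z)\le G(z+a)+2\gamma\qquad(0\le z\le\ell-a).\tag{8}$$
For a core point at height $z$, it follows that
$$e_++e_-\ge2\gamma+G(z+2a)-H(z-2a)\ge G(z+2a)-G(z-a)\ge0 .$$
Put $z_i=\ell/4+ia$ for $0\le i\le m=\lfloor\ell/(2a)\rfloor$. For $i<m$, let $\mathcal L_i$ be the set of core points with height in $[z_i,z_{i+1})$. It has volume $\chi a$, and on it $e_++e_-\ge G(z_{i+1})-G(z_i)$. By (7) and (8), these increments sum to
$$G(z_m)-G(z_0)\ge z_m-a-z_0-\ell/8\ge\ell/4 .\tag{9}$$

**Unobserved cells.** The coordinate $\omega_j$ affects the law only on the $j$th cube together with $u(E_j)$ and $w(E_j)$. These regions are disjoint for different $j$ and have volume at most $3h^d$. Let $J$ be the set of indices whose region contains no $X_i$.

A core meets $\mathcal L_i$ in volume at most $v_*=(h/2)^{d-1}\min\{a,h/2\}$. Put $k=\chi a/v_*\asymp h^{\min\{\zeta,1\}-d}$. At most $3k$ cores meet $\mathcal L_i$. The number of observations in their regions is binomial with mean at most $9knh^d=k/4$. By Chernoff's bound, it is below $k/2$ except with probability $e^{-k/12}$.

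Since $d>2\zeta$, $k$ grows as a power of $n$. With probability $1-o(1)$, the cores indexed by $J$ therefore cover at least half of every $\mathcal L_i$. On this event, (9) gives
$$\sum_{j\in J}\int_{E_j}(e_++e_-)\ge\chi a\ell/8 .$$

Now draw ω uniformly. Given the data and the estimator's randomness, $f=\tilde f$ is fixed and $(\omega_j)_{j\in J}$ is still uniform. By symmetry under flipping all these signs, $\sum_{j\in J}\int_{E_j}e_{\omega_j}\ge\chi a\ell/16$ with conditional probability at least $1/2$. The other indices contribute at least $-2Bc_3a$ to the sum in (6). Therefore
$$\mathcal E(\tilde f)\ge\lambda4^{-d}\ell a/32 .$$
Altogether, for some ω we have $\mathrm{Err}(\tilde f)\gtrsim a\asymp n^{-\zeta/d}$ with probability at least $1/2-o(1)$.

Choosing the construction whose exponent equals β proves (b). ∎
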